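# A Sharp Approximation Threshold for Stochastic Simple Bilevel Optimization with a PL Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for nonconvex simple bilevel optimization certify their output by comparing the gradients of the two objectives. We ask how well any method can optimize the upper-level objective over the actual lower-level solution set. Let the lower level be smooth and Polyak–Łojasiewicz (PL) on $\mathbb R^n$ with condition number $\kappa>1$, and let the upper level be smooth and bounded below, with gradient norm at most $G_f$. We show that the best worst-case bound on the projected-gradient gap attainable with a dimension-free budget is exactly $\frac{\kappa-1}{\kappa+1}G_f^2$. A stochastic method comes within $\epsilon$ of this value using $\mathcal O(\epsilon^{-2})$ upper-level and $\tilde{\mathcal O}(\epsilon^{-3})$ lower-level samples. Any smaller constant requires $e^{\Omega(n)}$ queries, even with exact gradients, a convex upper level, and a solution set that is a line through the starting point. For finding the nearest lower-level minimizer, the corresponding sharp approximation factor is $\sqrt{(\kappa+1)/2}$. Finally, suppose that the lower-level Hessian is $\rho$-Lipschitz and the solution set is a linear subspace. Projecting a unit vector to a small fixed accuracy then takes a number of exact gradients independent of $\rho$ and $n$. With noise variance $\nu_g^2$, the worst-case cost is $\Theta(\rho^2\nu_g^2)$ for large $\rho\nu_g$.

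## 1 Introduction

In simple bilevel optimization, a secondary criterion selects among the minimizers of a primary one. In machine unlearning, for example, one seeks the most useful model among those that have forgotten given data [5]. We consider the stochastic problem

$$
\min_{x\in\mathbb R^n} f(x)=\mathbb E[\tilde f(x,\xi_f)]\quad\text{s.t.}\quad x\in S:=\operatorname*{arg\,min}_{y\in\mathbb R^n} g(y),\qquad g(y)=\mathbb E[\tilde g(y,\xi_g)],\tag{1}
$$

where $f$ and $g$ have Lipschitz gradients and need not be convex.

Since $S$ is not given explicitly, recent analyses use a criterion that does not refer to it. Cao et al. [2] call $x$ *$(\epsilon_f,\epsilon_g)$-stationary* if $\|\nabla g(x)\|^2\le\epsilon_g$ and $\|\nabla f(x)+\lambda\nabla g(x)\|^2\le\epsilon_f$ for some $\lambda\ge0$. They reach such points with the dynamic barrier method of Gong et al. [3]. Ahmadi et al. [1] obtained the first stochastic guarantees by perturbing the multiplier. Cortild et al. [4] improved the rates that hold without assumptions on the trajectory (Table 1).

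Ahmadi et al. set aside projections onto $S$ on the ground that they cost about as much as solving the lower-level problem. This suggests that a stronger guarantee should be available when the lower level is easy, for instance under the PL condition that their Remark 3.2 uses. We show that projection is then exponentially harder than minimization, and we determine how well it can be approximated.

**Gap.** To our knowledge, it was not known how much stationarity of $f$ *on $S$* can be computed efficiently when $g$ is only smooth and PL.

**Contributions.** Let $g$ be $L$-smooth, $\mu$-PL and $\ell$-weakly convex, with $0<\mu<L$, $0<\ell\le L$ and $\kappa=L/\mu$. Define

$$
C_*=\sqrt{\frac{L(\mu+\ell)}{\mu(L+\ell)}},\qquad \theta_*=1-\frac1{C_*^2}=\Big(1-\frac\mu L\Big)\frac{\ell}{\ell+\mu}.\tag{2}
$$

Smoothness alone allows $\ell=L$, which gives $C_*^2=\frac{\kappa+1}2$ and $\theta_*=\frac{\kappa-1}{\kappa+1}$. We measure stationarity by the projected-gradient gap. For affine $S$, this is the squared norm of the component of $\nabla f$ along $S$.

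- **An exponential lower bound (Section 3).** Consider randomized algorithms that return nearly feasible points. Projecting within a fixed factor $C<C_*$, or guaranteeing a gap $\theta G_f^2$ with fixed $\theta<\theta_*$, requires $e^{\Omega(n)}$ exact queries. Under the smoothness and bounded-gradient assumptions of [1], which do not include PL, this holds for every $\theta<1$. We also give an example with $\kappa=20$ in which $(0,\epsilon)$-stationary points have the largest possible gap, $G_f^2$.

- **A matching stochastic method (Section 4).** One convex proximal step followed by gradient descent projects within the factor $C_*$, up to any prescribed error. If $f$ is smooth, Lipschitz and bounded below, projected gradient descent with this subroutine attains the gap $\theta_*G_f^2+\epsilon$ at a dimension-free cost.

- **The role of noise (Section 5).** If $\nabla^2 g$ is $\rho$-Lipschitz and $S$ is a linear subspace, exact gradients overcome the projection threshold at a cost independent of $\rho$. With variance $\nu_g^2$, a small fixed accuracy costs $\Theta(\rho^2\nu_g^2)$ samples in high dimension, for large $\rho\nu_g$.

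**Table 1.** Gradient complexities. S/D denote stochastic/deterministic oracles and NC denotes nonconvex. All rows take $f$ smooth with bounded gradient. The last two rows use a different criterion and assume PL, so their rates are not directly comparable with the others.

| Reference | Type | $g$ | Guarantee | Upper | Lower |
|---|---|---|---|---|---|
| Cao et al. [2] | D | NC | $(\epsilon,\epsilon)$-stationary | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2})$ |
| Ahmadi et al. [1] | S | NC, Lipschitz | $(\epsilon,\epsilon)$-stationary | $\mathcal O(\epsilon^{-8})$ | $\mathcal O(\epsilon^{-10})$ |
| [1], mean-square smooth samples | S | NC, Lipschitz | $(\epsilon,\epsilon)$-stationary | $\mathcal O(\epsilon^{-6})$ | $\mathcal O(\epsilon^{-8})$ |
| Cortild et al. [4] | S | NC | $(\epsilon,\epsilon)$-stationary | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-7})$ |
| **Theorem 4.2** | S | PL | gap $\le\theta_*G_f^2+\epsilon$ | $\mathcal O(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-3})$ |
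| **Theorem 3.2** | D | PL | gap $\le\theta G_f^2$, $\theta<\theta_*$ | $f$ known | $e^{\Omega(n)}$ needed |

### 1.1 Additional related work

**Distance traveled under the PL condition.** Gradient flow reaches $S$ along a path of length at most $\sqrt\kappa$ times the initial distance [6, 7]. Discrete versions appear in [8, 9]. This is the best earlier projection guarantee that we know for this class. Gupta et al. [9] show that the path can be longer than the distance by a factor $\tilde\Omega(\kappa^{1/4})$, a statement about gradient descent and flow only. We improve $\sqrt\kappa$ to $\sqrt{(\kappa+1)/2}$ and prove optimality among all algorithms with subexponential budgets. Finding *some* minimizer takes only $\Theta(\kappa\log(1/\epsilon))$ gradients [6, 10].

**Hardness in bilevel optimization.** The impossibility results in [11, 12] concern zero-respecting methods and convex lower levels without a uniform growth condition. Masiha et al. [13] observe that optimizing a nonconvex function globally over a $k$-dimensional solution manifold costs $\Omega(\epsilon^{-k})$. Our instances have fixed quadratic growth, a convex upper level and $k=1$. Positive results in [12] and [2, Theorem 3.2] combine PL or an error bound with a Lipschitz Hessian; see [14] for the geometry of $C^2$ PL functions. Our results show that the Hessian assumption cannot simply be dropped.

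**Techniques.** Hiding a region in a random direction goes back to Nemirovski and Yudin [15]. Kornowski and Shamir [16] hide a cone in this way for nonsmooth problems. Our Bernoulli oracle follows Arjevani et al. [17]. Proximal steps for weakly convex functions [18] and the analysis of convex stochastic gradient descent (SGD) [19] are standard. The new ingredients are the extremal function (5) and the two-stage projection that matches it.

## 2 Preliminaries

### 2.1 Assumptions and definitions

**Assumption 2.1.** The function $f$ is bounded below, $\nabla f$ is $L_f$-Lipschitz, and $\|\nabla f\|\le G_f$.

**Assumption 2.2.** The function $g$ belongs to the class $\mathcal G(\mu,\ell,L)$. That is, $\nabla g$ is $L$-Lipschitz, $g+\frac\ell2\|\cdot\|^2$ is convex, and $\|\nabla g(x)\|^2\ge2\mu(g(x)-g^*)$ for all $x$, where $g^*=\inf g>-\infty$.

**Assumption 2.3.** Oracle calls use independent samples and return unbiased gradients, with variance at most $\nu_f^2$ for $f$ and $\nu_g^2$ for $g$.

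Write $d(x)=\operatorname{dist}(x,S)$. We normalize $g^*=0$, although our algorithms never use this value. Under Assumption 2.2, gradient flow from $x$ converges to a point of $S$ and has length at most $\sqrt{2g(x)/\mu}$ [6, 7]. Together with smoothness, this gives

$$
\tfrac\mu2d(x)^2\le g(x)\le\tfrac L2d(x)^2,\qquad \mu\, d(x)\le\|\nabla g(x)\|\le L\,d(x).\tag{3}
$$

An *$N$-query algorithm* is any randomized procedure that makes at most $N$ adaptive calls to the lower-level oracle and outputs a point $\hat x$. In the lower bounds it knows $f$ and all parameters, and it receives (sample) values as well as gradients.

**Stationarity metric.** We use the standard measure of progress of a projected gradient step, as in [6, Section 4].

**Definition 2.1.** For $\eta>0$, let

$$
\mathcal R_\eta(x)=\frac2\eta\max_{y\in S}\Big\{\langle\nabla f(x),x-y\rangle-\frac{\|x-y\|^2}{2\eta}\Big\}=\|\nabla f(x)\|^2-\frac{d(x-\eta\nabla f(x))^2}{\eta^2}.\tag{4}
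$$

The *projected-gradient gap* $\mathcal P_\eta(x)$ is the maximum of $\mathcal R_\eta(\bar x)$ over the points $\bar x\in S$ nearest to $x$.

We always have $0\le\mathcal P_\eta\le G_f^2$. For $\eta\le1/L_f$, the gap vanishes at every solution of (1). If $S$ is a linear subspace with orthogonal projector $P$, then $\mathcal P_\eta(x)=\|P\nabla f(Px)\|^2$ for every $\eta$. All our hard instances are of this kind, so the lower bounds do not depend on how stationarity is defined for more general sets.

## 3 An exponential lower bound

### 3.1 Proposed construction: a hidden line of minimizers

We modify $\frac\mu2\|x\|^2$ inside a double cone so that the axis of the cone becomes the solution set. For a unit vector $v$, let $a=|\langle v,x\rangle|$ and $b=\operatorname{dist}(x,\mathbb Rv)$. Set

$$
w_1=\frac{\sqrt{\mu(L+\ell)}\,a-\sqrt{\ell(L-\mu)}\,b}{\sqrt L},\qquad
w_2=\frac{\sqrt{\mu\ell}\,a-\sqrt{(L+\ell)(L-\mu)}\,b}{\sqrt L},
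$$

$$
g_v(x)=\psi(a,b):=\tfrac\mu2(a^2+b^2)-\tfrac12[w_1]_+^2+\tfrac12[w_2]_+^2.\tag{5}
$$

**Lemma 3.1 (Hard function).** For $n\ge2$, we have $g_v\in\mathcal G(\mu,\ell,L)$, $\min g_v=0$ and $\arg\min g_v=\mathbb Rv$. Moreover, $g_v(x)=\frac\mu2\|x\|^2$ whenever $b\ge\|x\|/C_*$.

For the upper level, take a unit vector $c$ and define

$$
f_c(x)=\omega(\langle c,x\rangle),\qquad \omega(0)=0,\qquad\omega'(t)=\min\{0,\,-G_f+L_f[t-1]_+\}.
$$

This function is convex and satisfies Assumption 2.1. Its gradient equals $-G_fc$ when $\langle c,x\rangle\le1$.

### 3.2 Hardness results

**Theorem 3.2 (Lower bound).** Let $n\ge3$, $1<C<C_*$ and $f=f_{e_1}$. For every $N$-query algorithm with an exact oracle, there is $g\in\mathcal G(\mu,\ell,L)$ with the following properties. The set $S$ is a line through $x_0=0$, and $d(e_1)=1/C$. With probability at least

$$
1-(N+1)(C/C_*)^{n-2},
$$

the output satisfies $\|\hat x\|\le C_*d(\hat x)$, and consequently:

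- **(a)** $\|\hat x-e_1\|\ge C\,d(e_1)-C_*d(\hat x)$;
- **(b)** if $d(\hat x)\le1/C_*$, then $\mathcal P_\eta(\hat x)=(1-C^{-2})G_f^2$ for every $\eta>0$;
- **(c)** $\|\hat x-Pe_1\|\ge\sqrt{1-C^{-2}}/(1+C_*)$, where $P$ projects onto $S$.

The theorem also covers guarantees in expectation. Suppose that a method ensures $\mathbb E\mathcal P_\eta(\hat x)\le\theta G_f^2$ and $\mathbb E\,d(\hat x)^2\le\epsilon$, where $\theta<\theta_*$. Choose $C<C_*$ with $1-C^{-2}>\theta$. By Markov's inequality, (b) fails with probability at least $1-\theta/(1-C^{-2})-C_*^2\epsilon$. This is a positive constant for small $\epsilon$, so $N=e^{\Omega(n)}$. The same argument applies to (a) and (c).

The standing Assumptions 2.1–2.3 of [1] require a bounded $\nabla g$ and impose no PL constant. Under them, no constant-factor improvement over the trivial bound $G_f^2$ is possible.

**Corollary 3.3 (Bounded gradients).** For each $\theta\in(0,1)$ there is $\epsilon_0>0$, depending only on $\theta$, such that the following holds for $n\ge3$. Let $f=f_{e_1}$. Consider all $g$ with $1$-Lipschitz gradient and $\|\nabla g\|\le1$ whose stationary points are global minimizers and form a line through the origin. Suppose that, on each such $g$, an $N$-query algorithm returns

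$$
\|\nabla g(\hat x)\|^2\le\epsilon_0\quad\text{and}\quad\mathcal P_\eta(\hat x)<\theta G_f^2
$$

with probability at least $1/2$. Then $N\ge2^{n-3}-1$.

The next example shows that $(\epsilon_f,\epsilon_g)$-stationarity does not certify even the attainable bound $\theta_*G_f^2$.

**Proposition 3.4.** There are $g\in\mathcal G(1,20,20)$ on $\mathbb R^2$, with $S$ a line, and a convex $f$ satisfying Assumption 2.1 with the following property. For every $t\in(0,\frac14]$, the point $x_t=t(1,4)$ is $(0,32t^2)$-stationary and is a strict local minimizer of $f+\lambda g$ for some $\lambda>0$. Nevertheless, $\mathcal P_\eta(x_t)=G_f^2$.

## 4 A stochastic method that attains the threshold

### 4.1 Proposed method: a proximal step followed by descent

Descent from a point $y$ reaches $S$ after traveling about $\sqrt{2g(y)/\mu}$ at most. To project $z$, we therefore want to make $\|y-z\|+\sqrt{2g(y)/\mu}$ small. By Cauchy–Schwarz,

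$$
\Big(\|y-z\|+\sqrt{2g(y)/\mu}\Big)^2\le\Big(\frac1\ell+\frac1\mu\Big)\big(\ell\|y-z\|^2+2g(y)\big).\tag{6}
$$

The right-hand side is convex in $y$. By (3), its minimum is at most $C_*^2d(z)^2$.

For $\delta\in(0,1]$, put $m=\min\{\mu,\ell\}$, $\Lambda=\ln(e/\delta)$, and

$$
T=\Big\lceil\frac{2L\Lambda}{m\delta}\Big\rceil,\qquad N_g=\max\Big\{1,\Big\lceil\frac{\Lambda^2\nu_g^2}{m^2\delta}\Big\rceil\Big\}.\tag{7}
$$

Below, $\nabla\tilde g$ and $\nabla\tilde f$ denote averages over fresh mini-batches of sizes $N_g$ and $N_f$.

**Algorithm 1: Approximate projection $\mathrm{Proj}_\delta(z)$**

1. Set $u_0=z$. For $t=0,\dots,T-1$, let $u_{t+1}=u_t-\frac1{2L}\big(\nabla\tilde g(u_t)+\ell(u_t-z)\big)$.
2. Set $y_0=\frac1T\sum_{t=1}^Tu_t$. For $t=0,\dots,T-1$, let $y_{t+1}=y_t-\frac\delta L\nabla\tilde g(y_t)$.
3. Return $y_T$.

**Algorithm 2: Approximately projected SGD**

1. Set $K=\lceil1/\delta\rceil$ and $N_f=\max\{1,\lceil\nu_f^2/\delta\rceil\}$.
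2. For $k=0,\dots,K$, let $z_k=x_k-\eta\nabla\tilde f(x_k)$ and $x_{k+1}=\mathrm{Proj}_\delta(z_k)$.
3. Return $\hat x$ chosen uniformly from $x_1,\dots,x_K$.

### 4.2 Convergence results

Neither result in this section assumes that $S$ is convex.

**Theorem 4.1 (Approximate projection).** Under Assumptions 2.2 and 2.3, the point $y=\mathrm{Proj}_\delta(z)$ satisfies

$$
\mathbb E\|y-z\|^2\le(1+15\delta)\,C_*^2\,d(z)^2+178\delta,\qquad
\mathbb E\,d(y)^2\le\delta^2\big(2C_*^2d(z)^2+3\big).
$$

The procedure uses $2TN_g=\tilde{\mathcal O}(\delta^{-1}+\nu_g^2\delta^{-2})$ samples.

**Theorem 4.2 (Convergence of Algorithm 2).** Suppose Assumptions 2.1–2.3 hold, and fix $0<\eta\le1/(2L_f)$. There is $c_0>0$, depending only on $\eta$, $f(x_0)-\inf f$, $g(x_0)-g^*$ and the constants in these assumptions, such that for every $\epsilon\in(0,1)$, Algorithm 2 with $\delta=c_0\epsilon$ gives

$$
\mathbb E\,\mathcal P_\eta(\hat x)\le\theta_*\,\mathbb E\|\nabla f(\hat x)\|^2+\epsilon\le\theta_*G_f^2+\epsilon,\qquad\mathbb E\,d(\hat x)^2\le\epsilon^2.
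$$

The upper- and lower-level sample complexities are $\mathcal O(\epsilon^{-2})$ and $\tilde{\mathcal O}(\epsilon^{-3})$, independently of $n$.

Together with Theorem 3.2, these results identify $C_*$ and $\theta_*$ as exact thresholds. By (2), the loss $\theta_*$ vanishes as $g$ approaches convexity ($\ell\to0$) or perfect conditioning ($\mu\to L$).

**Remark 4.1 (Below the threshold).** With exact gradients, projecting within a fixed factor $C\in(1,C_*)$ has complexity $e^{\Theta(n)}$. For the upper bound, let $D=d(z)>0$ and $q=(C-1)/(C_*+1)$. By (3), a geometric grid of $\mathcal O(1+n\log\kappa)$ radii computed from $\|\nabla g(z)\|$ contains some $R\in[D,(1+1/n)D]$. A uniform point $z'$ in the ball of radius $(1+q)R$ about $z$ lies within $qD$ of a fixed nearest minimizer with probability at least $e^{-1}(q/(1+q))^n$. In that case Theorem 4.1 gives

$$
\|\mathrm{Proj}_\delta(z')-z\|\le(1+q+C_*q)D+\mathcal O(\sqrt\delta)=CD+\mathcal O(\sqrt\delta).
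$$

Every trial ends within $\mathcal O(\delta)$ of $S$, so we keep the output closest to $z$. Thus $\mathrm{poly}(n,1/\delta)\big(\frac{C_*+C}{C-1}\big)^n$ queries suffice for success with probability $1/2$. This base is asymptotic to the base $C_*/C$ of Theorem 3.2 when $1\ll C\ll C_*$.

## 5 Lipschitz Hessians and the role of noise

The function (5) is not twice differentiable. If $g$ has a Lipschitz Hessian, gradient descent started near $S$ acts to first order as an orthogonal projection; see, for example, [20]. One can exploit this by shrinking toward a feasible point, descending, and scaling back. We treat affine $S$ with a known feasible point, taken as the origin.

**Theorem 5.1 (Upper bound).** Suppose Assumptions 2.2 and 2.3 hold, $\nabla^2g$ is $\rho$-Lipschitz, and $S$ is a linear subspace with orthogonal projector $P$. Let $\|z\|\le1$ and $\epsilon\in(0,1)$, and set

$$
r=\frac{\mu\epsilon}{4\kappa\rho},\qquad T=\Big\lceil2\kappa\ln\frac{4\sqrt\kappa}\epsilon\Big\rceil,\qquad N_g=\max\Big\{1,\Big\lceil\frac{16T\nu_g^2}{(\mu r\epsilon)^2}\Big\rceil\Big\}.
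$$

Then $T$ steps of mini-batch SGD on $g$ with step size $1/L$, started at $y_0=rz$, give $\mathbb E\|y_T/r-Pz\|\le\epsilon$.

This method works where $\|\nabla g\|=\mathcal O(1/\rho)$. That is the small-gradient region in which Ahmadi et al. [1] find that noise destabilizes their multiplier. The next result shows that, for projection in high dimension, no algorithm avoids the cost of sampling there.

**Theorem 5.2 (Lower bound).** Fix $1<C<C_*$. There is $M=M(\mu,\ell,L,C)$ with the following property. For all $\rho,\nu_g>0$, $n\ge3$ and every $N$-query algorithm, there are a $C^\infty$ function $g\in\mathcal G(\mu,\ell,L)$ with $\rho$-Lipschitz Hessian and an oracle satisfying Assumption 2.3 for which the conclusions of Theorem 3.2 hold with probability at least

$$
1-(N+1)(C/C_*)^{(n-2)/2}-\frac{MN}{\rho^2\nu_g^2}.
$$

Fix $\mu,\ell,L$ and an accuracy $\epsilon<\sqrt{\theta_*}/(1+C_*)$. By conclusion (c) and Theorem 5.1, the sample complexity of achieving $\mathbb E\|\hat x-Pz\|\le\epsilon$, in the worst case over $n$, is $\Theta(\rho^2\nu_g^2)$ as $\rho\nu_g\to\infty$. With exact gradients, $\mathcal O(\kappa\log(\kappa/\epsilon))$ queries suffice for every $\rho$. Letting $\rho\to\infty$ also shows that the exponential lower bound holds for $C^\infty$ functions at any positive noise level.

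## 6 Conclusion

For a smooth PL lower level, the nearest minimizer can be approximated within the factor $C_*$, and the projected-gradient gap can be reduced to $\theta_*G_f^2$, both up to arbitrarily small errors. Improving either constant takes exponentially many queries in the worst case. Hence the $(\epsilon,\epsilon)$-stationarity guarantees of [1, 2, 4] cannot be upgraded to dimension-free guarantees of stationarity on $S$, even by adding the PL condition. We have not determined the optimal dependence on $\epsilon$ in Theorem 4.2, nor the analogue of Section 5 for curved solution sets.

# Technical Appendix

## A Auxiliary Lemmas

For a unit vector $v$ and $C'>1$, define the cone $K_v(C')=\{x\ne0:\operatorname{dist}(x,\mathbb Rv)\le\|x\|/C'\}$. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma A.1.** Let $n\ge3$ and $1<C<C'$. Let $v=\sqrt{1-C^{-2}}\,e_1+C^{-1}u$, where $u$ is uniform on the unit sphere of $e_1^\perp$. Then $\mathbb P(x\in K_v(C'))\le(C/C')^{n-2}$ for every fixed $x$.

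*Proof.* Put $q=C/C'$. For $x\ne0$, the event is equivalent to $\operatorname{dist}(v,\mathbb Rx)\le1/C'$. Let $x'$ be the projection of $x$ onto $e_1^\perp$. Projecting the last inequality gives $\operatorname{dist}(u,\mathbb Rx')\le q$. This is impossible if $x'=0$. Otherwise the squared distance has the $\mathrm{Beta}(\alpha,\frac12)$ law with $\alpha=(n-2)/2$. The substitution $t=q^2s$ gives

$$
\int_0^{q^2}t^{\alpha-1}(1-t)^{-1/2}\,dt\le q^{2\alpha}\int_0^1s^{\alpha-1}(1-s)^{-1/2}\,ds,
$$

which proves the claim. ∎

**Lemma A.2.** Let $g$ satisfy Assumption 2.2. Run SGD on $g$ from a possibly random point $y_0$, with step size $\gamma=\delta/L$, $\delta\in(0,1]$, and gradient variance at most $\sigma^2$. Put $E_t=\mathbb Eg(y_t)$ and suppose $E_0<\infty$. Then

$$
E_t\le(1-\gamma\mu)^tE_0+\frac{\delta\sigma^2}{2\mu}.\tag{8}
$$

If $T\delta\ge1$, then also

$$
\|y_T-y_0\|_{L^2}\le(1+\delta)\sqrt{2E_0/\mu}+3\gamma T\sigma\sqrt\delta.\tag{9}
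$$

*Proof.* Let $W_t=\|\nabla g(y_t)\|_{L^2}$ and $c=1-\delta/2\ge\frac12$. Smoothness gives

$$
E_{t+1}\le E_t-\gamma cW_t^2+\gamma\delta\sigma^2/2.
$$

Since $W_t^2\ge2\mu E_t$, iterating proves (8).

Fix $s>\sigma\sqrt\delta$ and let $V_t=\sqrt{2\mu E_t+s^2}$. Then $s\le V_t\le\sqrt{W_t^2+s^2}$, so

$$
\frac{W_t^2}{V_t}=\frac{W_t^2+s^2}{V_t}-\frac{s^2}{V_t}\ge W_t-s.
$$

By concavity of the square root,

$$
V_{t+1}-V_t\le\frac{\mu(E_{t+1}-E_t)}{V_t}\le\mu\gamma\big(-c(W_t-s)+s/2\big)\le\mu\gamma c\,(2s-W_t).
$$

Sum over $t$, use $V_0-V_T\le\sqrt{2\mu E_0}$ and $1/c\le1+\delta$, and let $s\downarrow\sigma\sqrt\delta$. This yields

$$
\gamma\sum_{t<T}W_t\le(1+\delta)\sqrt{2E_0/\mu}+2\gamma T\sigma\sqrt\delta.
$$

The noise terms are martingale differences. Their contribution to $y_T-y_0$ therefore has $L^2$ norm at most $\gamma\sqrt T\sigma\le\gamma T\sigma\sqrt\delta$. Minkowski's inequality gives (9). ∎

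## B Proofs for the Exponential Lower Bound

### Proof of Lemma 3.1

The cross terms of $w_1^2$ and $w_2^2$ coincide, and expansion gives

$$
w_1^2-w_2^2=\mu a^2-(L-\mu)b^2.
$$

As a linear form in $(a,b)$, $w_1$ satisfies $\|\nabla w_1\|^2=\mu+\ell$. For $a,b\ge0$, the inequality $w_2\ge0$ implies $w_1\ge0$. Hence $\psi$ is a quadratic form on each of three sectors:

| Sector | Condition | $2\psi$ | Eigenvalues of $\nabla^2\psi$ |
|---|---|---|---|
| inner | $w_2\ge0$ | $Lb^2$ | $0,\ L$ |
| middle | $w_2\le0\le w_1$ | $\mu(a^2+b^2)-w_1^2=Lb^2-w_2^2$ | $-\ell,\ \mu$ |
| outer | $w_1\le0$ | $\mu(a^2+b^2)$ | $\mu,\ \mu$ |

The condition $w_1\le0$ is equivalent to $L(\mu+\ell)b^2\ge\mu(L+\ell)(a^2+b^2)$, that is, to $b\ge\|x\|/C_*$. This proves the last claim of the lemma.

*Minimizers.* Both $w_1$ and $w_2$ decrease in $b$. The two formulas for the middle sector therefore give

$$
\mu b\le\partial_b\psi\le Lb,\tag{10}
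$$

and these bounds are immediate in the other two sectors. Since $\psi(a,0)=0$, we obtain $\psi\ge\frac\mu2b^2$. Thus $\min g_v=0$ and $\arg\min g_v=\mathbb Rv$.

*PL condition.* On each sector, $\psi(y)=\frac12y^\top Qy$ with $y=(a,b)$, and $Q$ has no eigenvalue in $(0,\mu)$. Hence $Q^2\succeq\mu Q$, and

$$
\|\nabla g_v\|^2=\|\nabla\psi\|^2\ge2\mu\psi.
$$

*Curvature.* Near a nonzero point with $a=0$ or $b=0$, the function $g_v$ is quadratic. So $\nabla g_v$ is locally Lipschitz away from the origin. By homogeneity, it is continuous at the origin, where it vanishes.

For $b>0$ and away from the sector boundaries, rotational symmetry about $v$ gives, in a suitable orthonormal basis,

$$
\nabla^2g_v=\nabla^2\psi\ \oplus\ \frac{\partial_b\psi}{b}\,I_{n-2}.\tag{11}
$$

By the table and (10), $-\ell I\preceq\nabla^2g_v\preceq LI$ almost everywhere. Integrating along almost every segment and using continuity shows that $\nabla g_v$ is $L$-Lipschitz and that $g_v+\frac\ell2\|\cdot\|^2$ is convex. ∎

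### Proof of Theorem 3.2

Draw $v$ as in Lemma A.1, so that $\operatorname{dist}(e_1,\mathbb Rv)=1/C$. Fix the algorithm's random seed and run it on $g_0=\frac\mu2\|x\|^2$. Its queries and output form at most $N+1$ points that do not depend on $v$. By Lemma A.1, all of them avoid $K_v(C_*)$ with probability at least $1-(N+1)(C/C_*)^{n-2}$.

Outside $K_v(C_*)$, including at the origin, $g_v$ and $g_0$ have equal values and gradients. On the event above, induction over the queries shows that the run on $g_v$ is identical to the run on $g_0$. In particular $\hat x\notin K_v(C_*)$, so $\|\hat x\|\le C_*d(\hat x)$. Averaging over the seed yields a fixed $v$ with the same probability bound.

For (a), use $\|\hat x-e_1\|\ge1-\|\hat x\|$ and $1=C\,d(e_1)$.

For (b), we have $\|P\hat x\|\le\|\hat x\|\le1$, so $\nabla f(P\hat x)=-G_fe_1$. Hence $\mathcal P_\eta(\hat x)=G_f^2\langle v,e_1\rangle^2=(1-C^{-2})G_f^2$.

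For (c), we have $d(\hat x)\le\|\hat x-Pe_1\|$. Therefore

$$
\sqrt{1-C^{-2}}=\|Pe_1\|\le\|\hat x-Pe_1\|+\|\hat x\|\le(1+C_*)\|\hat x-Pe_1\|.\qquad∎
$$

### Proof of Corollary 3.3

Let $C=(1-\theta)^{-1/2}$ and $L=\ell=\frac12$. Choose $\mu$ so that $C_*=2C$. Put $g=\chi\circ g_v$, where $\chi(t)=t$ for $t\le1$ and $\chi(t)=2\sqrt t-1$ for $t>1$. Where $g_v>1$, we have, almost everywhere,

$$
\nabla g=\frac{\nabla g_v}{\sqrt{g_v}},\qquad
\nabla^2g=\frac1{\sqrt{g_v}}\Big(\nabla^2g_v-\frac{\nabla g_v\nabla g_v^\top}{2g_v}\Big).
$$

Smoothness gives $\|\nabla g_v\|^2\le2Lg_v$. Hence $\|\nabla g\|\le1$, and $\nabla g$ is $1$-Lipschitz. The stationary points of $g$ are exactly its minimizers, which form $\mathbb Rv$.

Set $\epsilon_0=\min\{\mu,\mu^2/C_*^2\}$. Where $g_v>1$, the PL condition gives $\|\nabla g\|^2\ge2\mu$. So $\|\nabla g(\hat x)\|^2\le\epsilon_0$ forces $g_v(\hat x)\le1$, and then $d(\hat x)\le1/C_*$ by (3). The proof of Theorem 3.2, with reference function $\chi\circ g_0$, bounds the success probability by $(N+1)2^{-(n-2)}$. ∎

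### Proof of Proposition 3.4

Take $g_v$ with $(\mu,\ell,L)=(1,5,5)$ and $v=(2,1)/\sqrt5$, so that $C_*=\sqrt3$. Let $A=\operatorname{diag}(2,1)$ and $g(x)=g_v(Ax)$. Then $g\in\mathcal G(1,20,20)$ and $S=\mathbb Rc$, where $c=(1,1)/\sqrt2$. Let $f=f_c$.

The sine of the angle between $Ax_t=t(2,4)$ and $v$ is $3/5>1/\sqrt3$. Thus $g(x)=\frac12\|Ax\|^2$ near $x_t$, and $\nabla g(x_t)=4\sqrt2\,t\,c$. Since $\langle c,x_t\rangle<1$, the function $f$ is affine near $x_t$, with gradient $-G_fc$.

For $\lambda=G_f/(4\sqrt2\,t)$, the function $f+\lambda g$ is therefore strongly convex near $x_t$ and stationary at $x_t$. At the projection of $x_t$ onto $S$, the gradient of $f$ is still $-G_fc$, which lies along $S$. Hence $\mathcal P_\eta(x_t)=G_f^2$. ∎

## C Proofs for the Matching Method

### Proof of Theorem 4.1

Let $D=d(z)$ and $\sigma^2=\nu_g^2/N_g$. By (7), $\Lambda\sigma/m\le\sqrt\delta$.

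*First stage.* The function $h=g+\frac\ell2\|\cdot-z\|^2$ is convex and $2L$-smooth. Let $e_t$ be the gradient noise at step $t$. For any fixed $u$,

$$
\begin{aligned}
h(u_{t+1})&\le h(u)+\langle\nabla h(u_t),u_{t+1}-u\rangle+L\|u_{t+1}-u_t\|^2\\
&=h(u)+L\|u_t-u\|^2-L\|u_{t+1}-u\|^2-\langle e_t,u_{t+1}-u\rangle.
\end{aligned}
$$

The last term, including its sign, has expectation $\mathbb E\|e_t\|^2/(2L)$. Summing and applying Jensen's inequality gives

$$
\mathbb Eh(y_0)\le h(u)+\frac{L\|z-u\|^2}T+\frac{\sigma^2}{2L}.
$$

Choose $u=z+\frac L{L+\ell}(\bar z-z)$, where $\bar z\in S$ is nearest to $z$. Then (3) gives $h(u)\le\frac{L\ell}{2(L+\ell)}D^2$. Since $2L/(\ell T)\le\delta$,

$$
2\,\mathbb Eh(y_0)\le(1+\delta)\frac{L\ell}{L+\ell}D^2+\frac{\sigma^2}L.
$$

Let $A=\|y_0-z\|_{L^2}$ and $B=\sqrt{2\mathbb Eg(y_0)/\mu}$, so that $2\mathbb Eh(y_0)=\ell A^2+\mu B^2$. As in (6),

$$
(A+B)^2\le\Big(\frac1\ell+\frac1\mu\Big)(\ell A^2+\mu B^2)\le(1+\delta)C_*^2D^2+2\delta.\tag{12}
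$$

*Second stage.* With $\gamma=\delta/L$, we have $2\Lambda/m\le\gamma T\le3\Lambda/m$ and $T\delta\ge1$. By (9),

$$
\|y_T-z\|_{L^2}\le(1+\delta)(A+B)+9\delta.
$$

Square this using $(p+q)^2\le(1+\delta)p^2+2q^2/\delta$, and apply (12):

$$
\mathbb E\|y_T-z\|^2\le(1+\delta)^4C_*^2D^2+16\delta+162\delta.
$$

The first claim follows from $(1+\delta)^4\le1+15\delta$.

Finally, $e^{-\gamma\mu T}\le\delta^2$. So (3), (8) and (12) give

$$
\mathbb E\,d(y_T)^2\le\delta^2B^2+\frac{\delta\sigma^2}{\mu^2}\le\delta^2(2C_*^2D^2+3).\qquad∎
$$

### Proof of Theorem 4.2

Take $\delta\le1/(3C_*)$. The implicit constants below depend only on the quantities listed in the theorem.

*Feasibility.* Let $D_k=\mathbb E\,d(x_k)^2$ and $Z_k=\mathbb E\,d(z_k)^2$. The triangle inequality and Theorem 4.1, applied conditionally on $z_k$, give

$$
Z_k\le2D_k+2\eta^2(G_f^2+1),\qquad D_{k+1}\le\delta^2(2C_*^2Z_k+3).
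$$

Thus $D_{k+1}\le D_k/2+\mathcal O(1)$, while $D_0\le2g(x_0)/\mu$. Uniformly in $k$, it follows that

$$
Z_k=\mathcal O(1),\qquad D_{k+1}=\mathcal O(\delta^2),\qquad\mathbb E\|x_{k+1}-z_k\|^2\le C_*^2Z_k+\mathcal O(\delta).\tag{13}
$$

In particular, $\mathbb Ef(x_1)\le f(x_0)+G_f\mathbb E\|x_1-x_0\|\le f(x_0)+\mathcal O(1)$.

*Descent.* Put $e_k=\nabla\tilde f(x_k)-\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. Use smoothness, $L_f\le1/(2\eta)$, and $-\langle e_k,s_k\rangle\le\eta\|e_k\|^2+\|s_k\|^2/(4\eta)$ to obtain

$$
\begin{aligned}
f(x_{k+1})-f(x_k)&\le\langle\nabla\tilde f(x_k),s_k\rangle+\frac{\|s_k\|^2}{2\eta}+\eta\|e_k\|^2\\
&=\frac{\|x_{k+1}-z_k\|^2}{2\eta}-\frac\eta2\|\nabla\tilde f(x_k)\|^2+\eta\|e_k\|^2.
\end{aligned}\tag{14}
$$

Bound $d(z_k)$ by the distance from $z_k$ to a point of $S$ nearest to $x_k-\eta\nabla f(x_k)$. Since $e_k$ is conditionally centered with variance at most $\delta$, (4) gives

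$$
Z_k\le\eta^2\,\mathbb E\big[\|\nabla f(x_k)\|^2-\mathcal R_\eta(x_k)\big]+\eta^2\delta.
$$

Insert this and (13) into (14), and use $\mathbb E\|\nabla\tilde f(x_k)\|^2\ge\mathbb E\|\nabla f(x_k)\|^2$:

$$
\mathbb E[f(x_{k+1})-f(x_k)]\le\frac{\eta C_*^2}2\,\mathbb E\big[\theta_*\|\nabla f(x_k)\|^2-\mathcal R_\eta(x_k)\big]+\mathcal O(\delta).
$$

Averaging over $k=1,\dots,K$ yields

$$
\mathbb E\mathcal R_\eta(\hat x)\le\theta_*\mathbb E\|\nabla f(\hat x)\|^2+\mathcal O(\delta).
$$

*Passing to a feasible point.* Let $\bar x\in S$ be nearest to $x$. The map $x\mapsto x-\eta\nabla f(x)$ is $2$-Lipschitz, and $d(\bar x-\eta\nabla f(\bar x))\le\eta G_f$. Hence (4) gives

$$
\mathcal R_\eta(\bar x)\le\mathcal R_\eta(x)+\Big(2G_fL_f+\frac{4G_f}\eta\Big)d(x)+\frac{4\,d(x)^2}{\eta^2}.
$$

By (13), $\mathbb E\mathcal P_\eta(\hat x)\le\mathbb E\mathcal R_\eta(\hat x)+\mathcal O(\delta)$. A sufficiently small $c_0$ now gives both claims. The sample counts are $(K+1)N_f$ and $2(K+1)TN_g$. ∎

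## D Proofs for Lipschitz Hessians

### Proof of Theorem 5.1

Since $\nabla g$ vanishes on $S$, we have $\nabla^2g(Px)P=0$. By symmetry, $P\nabla^2g(Px)=0$. Taylor's theorem and (3) then give

$$
\|P\nabla g(x)\|\le\tfrac\rho2d(x)^2\le\tfrac\rho\mu g(x).
$$

Let $\sigma^2=\nu_g^2/N_g$ and $E_t=\mathbb Eg(y_t)$. Splitting the error into its components normal and tangent to $S$ yields

$$
\mathbb E\|y_T-rPz\|\le\sqrt{2E_T/\mu}+\frac\rho{L\mu}\sum_{t<T}E_t+\frac{\sqrt T\sigma}L.
$$

By (8) with $\delta=1$, we have $E_t\le(1-1/\kappa)^tLr^2/2+\sigma^2/(2\mu)$. Therefore

$$
\mathbb E\|y_T/r-Pz\|\le\sqrt\kappa\,e^{-T/(2\kappa)}+\frac\sigma{\mu r}+\frac{\rho\kappa r}{2\mu}+\frac{\rho T\sigma^2}{2L\mu^2r}+\frac{\sqrt T\sigma}{Lr}.
$$

Since $\sqrt T\sigma\le\mu r\epsilon/4$, the five terms are at most $\frac\epsilon4,\frac\epsilon4,\frac\epsilon8,\frac\epsilon8$ and $\frac\epsilon4$. ∎

### A smooth version of the hard function

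**Lemma D.1.** Let $1<C'<C_*$. There are $\mu_1\in(0,L)$ and $\rho_1>0$, depending only on $(\mu,\ell,L,C')$, with the following property. For every $n\ge2$ and unit vector $v$, there is a $C^\infty$ function $\bar g_v\in\mathcal G(\mu,\ell,L)$ with $\rho_1$-Lipschitz Hessian, minimum value $0$ and solution set $\mathbb Rv$. It equals $\frac{\mu_1}2\|x\|^2$ whenever $\|x\|\ge1$ and $x\notin K_v(C')$.

*Proof.* Choose $\mu<\mu_1<L_1<L$ and $0<\ell_1<\min\{\ell,L_1\}$ so that the constant $C_*$ of (2) for these parameters still exceeds $C'$. Let $\psi$ be the function (5) for these parameters, extended evenly in $a$ and $b$.

*Step 1: interpolation preserves PL.* For constant $t\in[0,1]$, let $\psi_t=t\psi+(1-t)\frac{L_1}2b^2$. It inherits the bounds $\mu_1\le\partial_b\psi_t/b\le L_1$ and $\psi_t\ge\frac{\mu_1}2b^2$. We claim that $\|\nabla\psi_t\|^2\ge2\mu_1\psi_t$.

On the inner sector, $\psi_t=\psi$. On the middle sector, the Hessian is $Q_t=\operatorname{diag}(0,L_1)-t\nabla w_2\nabla w_2^\top$, so $Q_1\preceq Q_t\preceq Q_0$. Its smaller eigenvalue is thus at most $0$ and its larger one is at least $\mu_1$. This gives $Q_t^2\succeq\mu_1Q_t$.

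On the outer sector, $(L_1-\mu_1)b^2\ge\mu_1a^2$. Hence

$$
\|\nabla\psi_t\|^2-2\mu_1\psi_t=(1-t)\Big[\big(t\mu_1+(1-t)L_1\big)(L_1-\mu_1)b^2-t\mu_1^2a^2\Big]\ge0.
$$

*Step 2: smoothing in the angle.* In polar coordinates, $\psi=r^2\varphi(\vartheta)$. The profile $\varphi$ is $C^1$, and it is smooth away from the sector boundaries. Fix a smooth, even, $\pi$-periodic cutoff $\zeta$ that equals $1$ near these boundaries and is compactly supported in $\{0<|\sin\vartheta|<1/C'\}$. For an even mollifier $k_\tau$ of width $\tau$, put

$$
\tilde\varphi=(1-\zeta)\varphi+\zeta\,(\varphi*k_\tau),\qquad\tilde\psi=r^2\tilde\varphi.
$$

As $\tau\to0$, we have $\tilde\varphi\to\varphi$ in $C^1$. The convergence is in $C^2$ on the closure of $\{\zeta\ne1\}$. Elsewhere, $\tilde\psi$ is an average of rotations of $\psi$. Thus the eigenvalues of $\nabla^2\tilde\psi$ lie in $[-\ell_1-o(1),L_1+o(1)]$, uniformly for $r>0$.

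*Step 3: smoothing at the origin.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. For $\beta\in(0,1)$, let $t(r)=\chi(\beta\ln r)$ and

$$
\Psi=t(r)\,\tilde\psi+(1-t(r))\tfrac{L_1}2b^2.
$$

There is $b_0>0$, independent of $\tau$ and $\beta$, such that $\Psi=\frac{L_1}2b^2$ when $|b|\le b_0r$. The same identity holds when $r\le e^{-1/\beta}$. In particular, $\Psi$ is smooth.

For $j\ge1$, the $j$th derivative of $t(r)$ is $\mathcal O(\beta r^{-j})$. Compare $\Psi$ at a given point with $\psi_t$, where $t$ is frozen at $t(r)$. As $\tau,\beta\to0$, we have, uniformly,

$$
\Psi=\psi_t+o(r^2),\qquad\nabla\Psi=\nabla\psi_t+o(r),\qquad
-(\ell_1+o(1))I\preceq\nabla^2\Psi\preceq(L_1+o(1))I.
$$

Where $|b|\ge b_0r$, we have $\psi_t\ge\mu_1b_0^2r^2/2$, so the first two errors are relatively small. By Step 1, we can therefore fix $\tau$ and $\beta$ so that, for $b\ne0$,

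$$
\Psi>0,\qquad\|\nabla\Psi\|^2\ge2\mu\Psi,\qquad0\le\partial_b\Psi/b\le L,\qquad-\ell I\preceq\nabla^2\Psi\preceq LI.
$$

Define $\bar g_v(x)=\Psi(\langle v,x\rangle,\operatorname{dist}(x,\mathbb Rv))$. By the Hessian formula (11), it belongs to $\mathcal G(\mu,\ell,L)$. It has the required solution set and the required form outside the cone.

Its third derivative vanishes unless $b\ge b_0r$ and $r\ge e^{-1/\beta}$. In that region, for $1\le j\le3$, the $j$th derivative of $\Psi$ is $\mathcal O(r^{2-j})$. The $j$th derivative of $x\mapsto b$ has operator norm $\mathcal O(b^{1-j})$, independently of $n$. The chain rule bounds $\|\nabla^3\bar g_v\|$ by $\mathcal O(1/r)$, and hence by a constant $\rho_1$. ∎

### Proof of Theorem 5.2

Apply Lemma D.1 with $C'=\sqrt{CC_*}$, and draw $v$ as in Lemma A.1. Let $s=\rho_1/\rho$ and $g(x)=s^2\bar g_v(x/s)$. Then $g\in\mathcal G(\mu,\ell,L)$, and its Hessian is $\rho$-Lipschitz.

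Put $H=g-\frac{\mu_1}2\|x\|^2$, so that $|H|\le\frac L2\|x\|^2$ and $\|\nabla H\|\le2L\|x\|$. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and satisfies $|\zeta'|\le2$. With $p=\min\{1,64L^2s^2/\nu_g^2\}$ and $\xi\sim\mathrm{Bernoulli}(p)$, define

$$
\tilde g(x,\xi)=g(x)+\Big(\frac\xi p-1\Big)\zeta(\|x\|/s)\,H(x).
$$

This sample function is unbiased. The gradient of $\zeta(\|x\|/s)H(x)$ has norm at most $8Ls$. Hence the gradient variance is at most $64L^2s^2(1-p)/p\le\nu_g^2$.

When $\xi=0$, the sample function equals $\frac{\mu_1}2\|x\|^2$ near every point outside $K_v(C')$, including the origin. All $N$ samples have $\xi=0$ with probability at least $1-Np$.

Couple the run with the run on $\frac{\mu_1}2\|x\|^2$, as in the proof of Theorem 3.2. With probability at least $1-(N+1)(C/C')^{n-2}-Np$, the output lies outside $K_v(C')$. On that event,

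$$
\|\hat x\|\le C'd(\hat x)\le C_*d(\hat x),
$$

and (a)–(c) follow as before. Averaging fixes $v$. Since $C/C'=\sqrt{C/C_*}$, the theorem holds with $M=64L^2\rho_1^2$. ∎
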